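# A Two-Thirds Law for ℓ₁-Minimization with ℓ∞-Constraints, and the Entire Gaussian Homotopy Path in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution path of $\min\|x\|_1$ subject to $\|Ax-b\|_\infty\le\delta$ when $A\in\mathbb R^{m\times n}$ and $b$ have independent standard Gaussian entries and $n\ge2m$. All results hold with high probability and up to powers of $\log n$. We show that lowering $\delta$ by $\eta$ at support size $k$ changes the sign pattern in $k\eta^{2/3}$ primal and dual coordinates, with matching upper and lower bounds for $k^{-3/2}\ll\eta\ll1$. A small set containing these coordinates can be identified beforehand. This leads to a recursive homotopy method which, in exact arithmetic, finds every breakpoint and every change of support down to a $k$-sparse solution in $(m+n)k+k^\omega$ operations, where $\omega>2$ is any admissible exponent of matrix multiplication. This is the cost of computing and checking the last solution alone when its basis is given. The basis pursuit endpoint $\delta=0$ is included.

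## 1 Introduction

The algorithm $\ell_1$-Houdini of Brauer, Lorenz and Tillmann [7] solves

$$\min_{x\in\mathbb R^n}\|x\|_1\quad\text{s.t.}\quad\|Ax-b\|_\infty\le\delta \tag{P$_\delta$}$$

for all $\delta$ between $\|b\|_\infty$ and a target value. It is proved in [7] that the method terminates, and its running time is compared with that of a single call to an LP solver. The homotopy tends to win when the solution is very sparse, but it loses by a factor of about ten on some instances with a hundred nonzeros. One would like to know whether this loss is unavoidable. Must the exact path cost more than its endpoint?

We show that, for independent Gaussian $A$ and $b$ with $n\ge2m$, it need not. Let $k$ be the support size, and suppress powers of $\log n$. The following hold with high probability.

- **The path is local** (Theorem 2.6). On a short interval of length $\eta\ge k^{-3/2}$, the primal and dual solutions move by at most $\eta^{2/3}$. All pivots occur among the $k\eta^{2/3}$ rows and columns that are closest to degeneracy at the start of the interval. The exponent in this count is exact.
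- **The path costs one linear system** (Theorem 3.1). All breakpoints and changes of support can be computed in $(m+n)k+k^\omega$ arithmetic operations. There are $k^{3/2}$ breakpoints. So for $m=n/2$, target $\delta=0$ and $\omega<5/2$, the time per breakpoint is less than the time needed to write down one iterate.
- **The iterates can be listed at optimal cost.** Writing all of them down takes $k^{5/2}$ further operations, which is their total size.

The results concern the average case in which $b$ is independent of $A$. They do not cover planted signals or the Dantzig selector.

Section 2 analyzes the path, and Section 3 derives the algorithm. Section 4 discusses what remains open. A general lemma on Gaussian linear systems is proved in the appendix.

### 1.1 Related Work

#### 1.1.1 Parametric Simplex and Homotopy Methods

On nondegenerate data, $\ell_1$-Houdini follows the same path as the parametric simplex method [7, 17]. The aim of computing a path at the price of one fit comes from least angle regression [12]. Most theoretical work counts breakpoints, as in [14, 15] for the Lasso and [2, 4] for the shadow vertex method. In particular, the exponent $3/2$ occurs in Borgwardt's average-case analysis [4].

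A second line of work accelerates single pivots. Van den Brand [6] obtains $O(n^{1.529})$ operations per pivot; see [22] for recent developments. He also notes that the cost drops to $O(n^{\omega-1})$ if the positions of all updates are known in advance. For $m=n/2$ and target $0$, any method that produces a full row or column at each pivot needs $n^{5/2}$ operations on our instances, up to logarithms. Interior point methods reach matrix multiplication time [11, 21], but for one value of $\delta$. Any $\omega\ge2.38$ is admissible, and the preprint [23] gives every $\omega>9/4$.

#### 1.1.2 Working Sets and Near-Optimal Solutions

Setting aside variables that are far from changing status is an old idea [16, 18, 20]. We prove how many variables have to be kept at each scale, and apply the reduction recursively.

Aldous and Percus [1] predicted, by mean-field analysis and simulation, that changing a fraction $\theta$ of an optimal random matching or tour costs order $\theta^3$. The same exponent governs Proposition 2.5 below.

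We borrow several techniques: leave-one-out analysis (e.g. [13]), the comparison of different sample sizes from scenario optimization [9], and the block decomposition of [10].

### 1.2 Notation

As in [7], $a_i^\top$ is a row of $A$, $A_j$ is a column, and $A^I_J$ is the submatrix with rows $I$ and columns $J$. We write $\operatorname{Sign}$ for the subdifferential of $\|\cdot\|_1$, and $\hat A=[A,b]$. The entries of $\hat A$ are independent standard normal variables. A scalar standard normal variable is denoted by $g$ and its density by $\varphi$.

Throughout, $n$ exceeds an absolute constant and $L=(\log n)^2$. The letters $C,c$ denote positive absolute constants. We write $a\lesssim b$ if $a\le L^Cb$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL}$. Polynomially many such events therefore hold simultaneously.

The symbol $\Lambda$ stands for a sufficiently large power of $L$, chosen anew in each statement. Within a proof, the factors hidden in $\lesssim$ do not depend on the $\Lambda$ of the statement being proved. We assume $m\le2n/3$ until Theorem 2.6, so that the estimates survive the deletion of a column.

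## 2 The Homotopy Path

### 2.1 Optimality Conditions and Algorithmic Idea

The dual of (P$_\delta$) maximizes $-b^\top y-\delta\|y\|_1$ subject to $\|A^\top y\|_\infty\le1$. Put $r=Ax-b$ and $u=-A^\top y$. A pair $(x,y)$ is optimal if and only if $u\in\operatorname{Sign}(x)$ and $r\in\delta\operatorname{Sign}(y)$.

A *basis* $\mathcal B=(I,J,t,s)$ of *size* $k$ consists of $k$ rows $I$, $k$ columns $J$, and signs $t\in\{\pm1\}^I$, $s\in\{\pm1\}^J$. With $M=A^I_J$, it determines vectors $x,y$ supported on $J,I$ through

$$Mx_J=b_I+\delta t,\qquad M^\top y_I=-s. \tag{1}$$

We call it *optimal* at $\delta$ if $\operatorname{sign}x_J=s$, $\operatorname{sign}y_I=t$, $|r_i|<\delta$ off $I$, and $|u_j|<1$ off $J$. These are the nondegenerate optimal simplex bases of the usual LP formulation, which has variables $x_j^\pm$ for each column and two slacks for each row.

Almost surely, every basis has $M$ invertible, $y_i\ne0$ on $I$, and $|u_j|\ne1$ off $J$. Moreover, $(x_J,r_{I^c})$ is an affine function of $\delta$ whose constant term is an invertible linear image of $b$. Hence, almost surely, no two of the primal conditions become tight at the same $\delta>0$.

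It follows that finitely many *breakpoints* divide $(0,\|b\|_\infty)$ into *pieces*. Each piece has a unique optimal basis and a unique optimal pair, and consecutive bases differ by one dual simplex pivot. The pieces are the maximal intervals on which the optimal value $V(\delta)$ is affine, so each of them is one iteration of $\ell_1$-Houdini. A fixed $\delta$ is almost surely not a breakpoint.

Let $k=k(\delta)$ be the size of the optimal basis, with $k=0$ above $\|b\|_\infty$. Set $\hat x=(x,-1)$, so that $r=\hat A\hat x$, and

$$X=\|x\|_1,\quad Y=\|y\|_1,\quad\rho=\|\hat x\|_2,\quad\zeta=\|y\|_2,\quad p=\mathbb P(\rho|g|>\delta),\quad p'=\mathbb P(\zeta|g|>1).$$

The function $V$ is convex with slope $-Y$. An *index* is a row or a column. Its *status* is $\operatorname{sign}y_i$ or $\operatorname{sign}x_j$, and its *margin* is

$$\nu_i=\begin{cases}\sqrt k\,|y_i|,&i\in I,\\ \delta-|r_i|,&i\notin I,\end{cases}\qquad \mu_j=\begin{cases}\sqrt k\,|x_j|,&j\in J,\\ 1-|u_j|,&j\notin J.\end{cases}$$

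We shall see that about $k\theta$ indices have margin below $\theta$, and that only those with $\theta\approx\eta^{2/3}$ matter on an interval of length $\eta$. Halving an interval thus doubles the number of subproblems and multiplies the cost of each by $2^{-2\omega/3}<1/2$. The total cost is dominated by the first level.

### 2.2 Uniform Estimates

**Lemma 2.1.** *W.o.p., every point of every piece satisfies*

$$\delta\le C\sqrt L,\qquad c/\sqrt L\le\zeta\le C,\qquad\rho\lesssim1,\qquad mp+np'\lesssim k, \tag{2}$$

*as well as $\sqrt k\lesssim Y\lesssim\sqrt k$ and $V\lesssim\sqrt k$. In particular, $k(\delta)\lesssim k(\delta')$ whenever $\delta'\le\delta$.*

*Proof.* Three facts hold w.o.p.

- (F1) For all $l$, every submatrix of $\hat A$ with at most $l$ rows and $l$ columns has norm at most $C\sqrt{lL}$.
- (F2) For all $l$-sparse $z$ and all $\tau$, the number of $j$ with $|A_j^\top z|\ge\tau$ and its mean are each at most twice the other plus $ClL$. The same holds for the rows of $\hat A$.
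- (F3) For all $z$, $\|A^\top z\|_2\ge c\sqrt n\|z\|_2$.

Facts (F1) and (F3) are standard singular value bounds. Fact (F2) follows from the relative Vapnik–Chervonenkis inequalities [5, Theorem 5.1] and a union bound over supports.

By (F1), $\|b\|_\infty\le C\sqrt L$ and $\sqrt k=\|M^\top y_I\|_2\le C\sqrt{kL}\,\zeta$. By (F3) and dual feasibility, $\zeta\le C$. Hence $Y\le C\sqrt k$ and $V=X\le\|b\|_\infty Y\lesssim\sqrt k$. Exactly $k$ rows have $|r_i|\ge\delta$ and exactly $k$ columns have $|u_j|\ge1$, so (F2) gives $mp+np'\lesssim k$.

If $m<L$, then $\rho\le1+X\lesssim1$. Otherwise we use [19, Theorem 1]: with probability $1-Ce^{-cm}$, all $z$ satisfy

$$\|Az\|_2\ge\tfrac14\sqrt m\|z\|_2-9\sqrt{\log n}\,\|z\|_1.$$

Since $\|Ax\|_\infty\le2\|b\|_\infty$ and $X\lesssim\sqrt m$, this again gives $\rho\lesssim1$.

It remains to bound $Y$ from below. As $Y\ge\zeta$, we may assume $k\ge L^3$. Suppose $Y\le\sqrt k/L^3$, and let $z$ retain the $l=\lceil k/L^2\rceil$ largest entries of $y$. Then $\|y-z\|_2\le Y/\sqrt l\le L^{-2}$. By (F1), at most $Ck/L$ columns have $|A_j^\top(y-z)|\ge1/L$.

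Thus at least $k/2$ columns have $|A_j^\top z|\ge1-1/L$, while at most $Ck/L$ have $|A_j^\top z|\ge1+1/L$. The two corresponding Gaussian tail probabilities differ by a bounded factor, because $\|z\|_2\ge c/\sqrt L$. Now (F2) yields $k/2\le Ck/L$, a contradiction.

The last assertion holds because $Y$ is nonincreasing in $\delta$. ∎

We call $(\delta,x,y)$ *regular* if it satisfies (2), with the constants just obtained. Regularity depends only on $\delta,k,\rho,\zeta$. A piece is regular if all its points are.

### 2.3 The Law of an Optimal Pair

Write $\dot x=M^{-1}t$ for the derivative of $x_J$ with respect to $\delta$.

**Lemma 2.2.** *Fix $\delta>0$ and a basis $\mathcal B$ of size $k\ge1$. Here $m,n\ge k$ are arbitrary. On the event that $\mathcal B$ is optimal, the following hold.*

*(a) On the orthant given by $(s,t)$, the pair $(x_J,y_I)$ has density $wf$, where $\rho^{-2}\le w\le1+\delta^2$, the factor $w$ does not depend on $m,n$, and*

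$$f=\frac{k!\,(1-p)^{m-k}(1-p')^{n-k}}{(2\pi)^k\rho^{k-1}\zeta^{k+2}}\exp\Big(-\frac{k\delta^2}{2\rho^2}-\frac{k+X^2+2\delta XY+\delta^2Y^2(1-\rho^{-2})}{2\zeta^2}\Big).$$

*(b) Given $(x,y)$, the variables $r_i$ ($i\notin I$) and $u_j$ ($j\notin J$) are independent of each other and of $M$. Their laws are those of $\rho g$ conditioned on $(-\delta,\delta)$ and of $\zeta g$ conditioned on $(-1,1)$.*

*(c) Given $(x,y,r,u)$, the law of $\hat A$ is the Gaussian law conditioned on $\hat A\hat x$ and $\hat A^\top y$, reweighted by $(\det M)^2$. An event of probability $\varepsilon$ before reweighting has probability at most $2k\sqrt\varepsilon$ afterwards.*

*(d) For regular $(x,y)$ and every unit vector $e$, $\mathbb E[(e^\top\dot x)^2\mid x,y]\lesssim1$.*

*Proof.* The Gaussian field $(x_J,y_I)\mapsto(Mx_J-b_I,M^\top y_I)$ is nondegenerate for $y\ne0$ and has Jacobian determinant $(\det M)^2$. By the weighted Kac–Rice formula [3, Chapter 6], the solution of (1) satisfies

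$$\mathbb E\,\Phi(x,y,\hat A)=\int\pi(x,y)\,\mathbb E\big[(\det M)^2\Phi(x,y,\hat A)\mid(1)\big]\,dx_J\,dy_I$$

for $\Phi\ge0$. Here $\pi(x,y)$ is the density of the field at the value $(\delta t,-s)$.

The variables in (b) involve disjoint sets of entries outside $M$ and $b_I$. Also, $\hat A^\top y=(-u,-X-\delta Y)$. This proves (b) and the first sentence of (c), and accounts for the powers of $1-p$ and $1-p'$ in (a).

The vector $Mx_J-b_I$ has law $N(0,\rho^2\mathrm{Id})$. Given that it equals $\delta t$, the rows of $M$ are independent with means $\delta t_ix_J/\rho^2$ and covariance $\Sigma=\mathrm{Id}-x_Jx_J^\top/\rho^2$. Then $M^\top y_I$ has law $N(\delta Yx_J/\rho^2,\zeta^2\Sigma)$. Since $\det\Sigma=\rho^{-2}$ and $\Sigma^{-1}=\mathrm{Id}+x_Jx_J^\top$, the density $\pi$ equals $(2\pi)^{-k}\rho^{1-k}\zeta^{-k}$ times the exponential in (a).

To compute the determinant, use orthonormal bases starting with $y_I/\zeta$ for the rows and $s/\sqrt k$ for the columns. Choose the second column vector so that $x_J$ lies in the span of the first two. Given (1), the first row of $M$ becomes $(-\sqrt k/\zeta,0,\dots,0)$. Let $M'$ be the block obtained by deleting the first row and column.

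The first column $z$ of $M'$ has independent Gaussian entries with variances in $[\rho^{-2},1]$, and its mean has squared norm at most $\delta^2(k-1)$. The other columns are independent standard Gaussian vectors. Hence $(\det M)^2$ has the law of

$$\frac k{\zeta^2}\,\|z\|_2^2\prod_{l=1}^{k-2}\chi^2_l$$

with independent factors. This gives (a) with $w=\mathbb E\|z\|_2^2/(k-1)$, or $w=1$ if $k=1$. It also gives $\mathbb E(\det M)^4\le4k^2(\mathbb E(\det M)^2)^2$, and Cauchy–Schwarz completes (c).

For (d), the first row of $M\dot x=t$ shows that the component of $\dot x$ along $s$ has modulus $Y/\sqrt k\le C$. So let $e\perp s$. Choose the column basis to start with $s/\sqrt k$ and $e$, with $x_J$ in the span of its first three vectors.

By Cramer's rule, $(e^\top\dot x)\det M'$ is a determinant with two Gaussian columns, whose norms have fourth moments $\lesssim k^2$, and $k-3$ standard Gaussian columns independent of them. Its second moment is therefore $\lesssim k^2(k-3)!\lesssim(k-1)!$. For $k=2$ it is a single Gaussian variable with second moment $\lesssim1$. Dividing by $\mathbb E(\det M')^2=(k-1)!\,w$ proves (d). ∎

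There are $4^k\binom mk\binom nk$ bases of size $k$, and at most one basis is optimal. Since $\binom mk\binom{m-k}l=\binom ml\binom{m-l}k$, comparison with the instance having $m-l$ rows gives

$$\mathbb E\Big[\binom{m-k}l\binom ml^{-1}(1-p)^{-l};\ k\ge1\Big]\le1. \tag{3}$$

The same holds with $n,p'$ in place of $m,p$.

### 2.4 Margins and Breakpoints

**Lemma 2.3.** *Fix $\delta>0$. W.o.p., if $k\ge1$, the following hold.*

*(a) For all $\theta\le1/L$, the number of indices with margin at most $\theta$ is $\lesssim1+k\theta$.*

*(b) For all $\theta\in[\Lambda/k,1]$, each of $I$, $J$ and $J^c$ contains $\gtrsim k\theta$ indices with margin at most $\theta$.*

*(c) If $k\ge\Lambda$, then $V\gtrsim\sqrt k$. Moreover, for all scalars $\alpha,\gamma$ and all sets $T$ of at most $k/\Lambda$ indices,*

$$\|(\alpha s-\gamma x)_{J\setminus T}\|_2\gtrsim\sqrt k|\alpha|,\qquad\|(\alpha t-\gamma y)_{I\setminus T}\|_2\gtrsim\sqrt k|\alpha|.$$

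*Proof.* It suffices to consider regular pairs and dyadic $\theta\ge1/n$.

(a) Let $\lambda=\Lambda_0\sqrt k$, where $\Lambda_0$ is a large power of $L$. Take a regular pair and a set $S$ of coordinates of $x_J$, or of $y_I$, of modulus at most $1/\lambda$. Replace these moduli by arbitrary values in $(0,1/\lambda]$.

Then $X,Y$ change by at most $|S|/\lambda$, and $\rho^2,\zeta^2$ change by at most $|S|/\lambda^2\le\Lambda_0^{-2}$. In this range, $p$ and $p'$ change by bounded factors. The partial derivatives of $\log f$ are $\lesssim\sqrt k$ with respect to $X,Y$, and $\lesssim k$ with respect to $\rho^2,\zeta^2$. For the powers of $1-p$ and $1-p'$, this follows from (2) and

$$a\varphi(a)/\mathbb P(|g|\le a)\le C(1+a^2)\,\mathbb P(|g|>a).$$

So $f$ changes by a factor of at most $e^{|S|}$. Integrating over the new values, we obtain for every $\varepsilon>0$

$$\mathbb P(\mathcal B\text{ optimal, regular, all moduli in }S\text{ at most }\varepsilon)\lesssim(e\lambda\varepsilon)^{|S|}\,\mathbb P(\mathcal B\text{ optimal}). \tag{4}$$

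Take $\varepsilon=\theta/\sqrt k$, and sum over the sets $S$ of size $\lceil L+e^3\Lambda_0k\theta\rceil$ and over $\mathcal B$. This proves (a) for the indices in $I$ and $J$.

Let $Z$ be the number of rows outside $I$ with margin at most $\theta$. Put $p_\theta=\mathbb P(\delta-\theta\le\rho|g|\le\delta)$. By (2) and $\theta\le1/L$, we have $p_\theta\lesssim\theta p$. Let $l=\lceil L\rceil$; we may assume $m\ge l$. Lemma 2.2(b) and (3) give

$$\mathbb E\Big[\binom Zl\binom ml^{-1}p_\theta^{-l}\Big]\le1.$$

By Markov's inequality, $Z\le l+e\,mp_\theta\lesssim1+k\theta$ w.o.p. The columns outside $J$ are treated identically.

(b) Group the coordinates of $x_J$ into pairs, and write the moduli of each pair in polar coordinates. Condition on $\mathcal B$, on $y$, on all radii, and on a possible unpaired coordinate. This fixes $\rho$. Dropping the factor $w$ changes conditional probabilities by at most $L^C$.

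The function $f$ is nonincreasing in $X$. Hence, given the other angles, each angle has a density on $(0,\pi/2)$ that is symmetric about $\pi/4$ and nonincreasing on $(0,\pi/4)$. It lies within $\theta/(3\rho)$ of an endpoint with probability $\gtrsim\theta$. At least $k/4$ pairs have radius at most $3\rho/\sqrt k$, and for these pairs this event produces a margin of at most $\theta$. Binomial domination proves the claim for $J$. Since $f$ is also nonincreasing in $Y$, the same argument applies to $I$.

For $J^c$, compare with the instance having $2n$ columns. By Lemma 2.2(a), the likelihood ratio of $(k,\rho,\zeta)$ is

$$\binom nk\binom{2n}k^{-1}(1-p')^{-n}\le2^{-k}(1-p')^{-n}.$$

On the event $\{k\ge L,\ np'\le k/10\}$ this is at most $e^{-cL}$. So we may assume $np'>k/10$. Given $(x,y)$, each of the at least $n/3$ columns outside $J$ independently has margin at most $\theta$ with probability at least $2\theta\varphi(1/\zeta)/\zeta\ge c\theta p'$. Chernoff's bound proves the claim.

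(c) By (a), there is $\theta_1\gtrsim1$ such that half of the margins in $J$ exceed $\theta_1$. This gives $V\gtrsim\sqrt k$. By (b), $\gtrsim k$ margins in $J$ are at most $\theta_1/4$. Both groups keep $\gtrsim k$ members after $T$ is removed.

If $|\gamma|\theta_1/\sqrt k\ge2|\alpha|$, then $|\alpha s_j-\gamma x_j|\ge|\alpha|$ on the first group. Otherwise $|\alpha s_j-\gamma x_j|\ge|\alpha|/2$ on the second. The proof for $y$ is the same. ∎

**Lemma 2.4.** *In a fixed interval of length $\ell$, the expected number of positive lower endpoints of regular pieces of size at most $K$ is $\lesssim\ell K^{3/2}$. Consequently, w.o.p. there are at most $e^L$ pieces and no breakpoint lies in $(0,e^{-L}]$.*

*Proof.* Use a grid of mesh $h\to0$ and Fatou's lemma. It suffices to bound by $L^ChK^{3/2}+O_n(h^2)$ the probability that the optimal basis at a grid point $\delta>h$ is regular, has size at most $K$, and is infeasible at $\delta-h$. Infeasibility requires $|x_j|\le h|\dot x_j|$ for some $j\in J$, or $\nu_i\le h(1+|A^i_J\dot x|)$ for some $i\notin I$.

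Given $(x,y)$, the first event has probability $\lesssim\min(1,h^2/x_j^2)$ by Lemma 2.2(d). Integrating against (4) with $|S|=1$, and summing over $j$ and $\mathcal B$, gives a contribution $\lesssim hK^{3/2}$.

Given $(x,y,r,M)$, the variable $A^i_J\dot x$ is Gaussian with mean $r_i\,x_J^\top\dot x/\rho^2$ and variance at most $\|\dot x\|_2^2$. By Lemma 2.2(b) and (d), the second event therefore has probability $\lesssim\min(1,h^2k/\nu_i^2)$ given $(x,y,r)$.

On $(0,1/L]$, the conditional density of $\nu_i$ is $\lesssim p/(1-p)$. Larger margins contribute $O_n(h^2)$. Up to this error, summing over $i$ gives

$$\lesssim h\sqrt k\cdot mp\cdot\frac{m-k}{m(1-p)}.$$

The expectation of this is $\lesssim hK^{3/2}$, by (2) and by (3) with $l=1$. The consequences follow from Lemma 2.1 and Markov's inequality. ∎

### 2.5 Cubic Growth

Let $(x,y)$ be optimal at $\delta$. Let $x'$ be feasible for (P$_{\delta'}$), with residual $r'$, and let $y'$ be dual feasible, with $u'=-A^\top y'$. Their duality gaps are sums of nonnegative terms:

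$$\Gamma(x',\delta')=\|x'\|_1+b^\top y+\delta'Y=\sum_j(|x'_j|-u_jx'_j)+\sum_{i\in I}|y_i|(\delta'-t_ir'_i), \tag{5}$$

$$\Gamma^*(y')=X+b^\top y'+\delta\|y'\|_1=\sum_i(\delta|y_i'|-r_iy_i')+\sum_{j\in J}|x_j|(1-s_ju_j'). \tag{6}$$

**Proposition 2.5.** *Fix $\delta>0$. W.o.p., if $k\ge\Lambda$, the following hold for all such $x',\delta',y'$.*

*(a) If $\vartheta=(\Gamma(x',\delta')/\sqrt k)^{1/3}+1/k$ is at most $1/\Lambda$, then*

$$\|x'-x\|_2\lesssim\vartheta,\qquad\|x'-x\|_\infty+|\delta'-\delta|\lesssim\vartheta^{3/2}.$$

*(b) If $\vartheta=(\Gamma^*(y')/\sqrt k)^{1/3}+1/k$ is at most $1/\Lambda$, then*

$$\|y'-y\|_2\lesssim\vartheta,\qquad\|y'-y\|_\infty+|t^\top(y'-y)_I|/\sqrt k\lesssim\vartheta^{3/2}.$$

*Proof.* Condition on $(\mathcal B,x,y,r,u)$, and assume regularity and the conclusions of Lemma 2.3. By Lemma 2.2(c), we may remove the weight $(\det M)^2$. There is then a standard Gaussian matrix $G$, independent of the conditioning, with

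$$\hat Av-Gv\in\mathbb Ry\quad(v\perp\hat x),\qquad\hat A^\top v-G^\top v\in\mathbb R\hat x\quad(v\perp y). \tag{7}$$

Let $d_1=\lceil\Lambda_0k\vartheta\rceil$ for a large power $\Lambda_0$ of $L$, and put $\theta=d_1/k$. Then $\theta\lesssim\vartheta$ and the gap is at most $\sqrt k\,\theta^3$. We apply Lemma A.1 from the appendix, with a union bound over the possible values of $d_1$. The symbols $F,R,E,d,q,K,B$ below refer to that lemma.

(a) Let $F$ consist of $J$, the column $n+1$, and the $d_1$ columns in $J^c$ with smallest margins. Obtain $R$ from $I$ by removing its $d_1$ rows with smallest margins. Thus $d=2d_1+1$. By Lemma 2.3(a), all margins in $F^c$ and in $R$ are $\gtrsim\theta$. By Lemma 2.3(b), there is a set $Q\subset J$ of $q$ columns with margins $\lesssim\theta$. Use the functionals $\psi_j(v)=-\sqrt K\,s_jv_j$ for $j\in Q$, and $E=\operatorname{span}(t_R,y_R)$.

Write $\hat x'=(1+\alpha)\hat x+v$ with $v\perp\hat x$. The last coordinate shows that $v_{n+1}=\alpha$. By (7), there is a scalar $\gamma$ such that

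$$(Gv)_R=\big(\delta'-(1+\alpha)\delta\big)t_R-\gamma y_R+\sigma,\qquad|\sigma_i|=\delta'-t_ir_i'.$$

From (5) we obtain $\|\sigma\|_1\lesssim k\theta^2$ and $\|v_{F^c}\|_1\lesssim\sqrt k\,\theta^2$. We also obtain $\sum_{j\in J}(-s_jx'_j)_+\le\sqrt k\,\theta^3$. Since

$$(-s_jv_j)_+\le(-s_jx_j')_++|1+\alpha|\,|x_j|,$$

it follows that $B\lesssim\theta(1+|\alpha|)$.

Lemma A.1 gives $|\alpha|\le\|v\|_2\lesssim B$. As $\theta$ is small, $B\lesssim\theta$. Hence $\|v\|_2\lesssim\theta$ and $|\alpha|\le\|v\|_\infty\lesssim\theta^{3/2}$. This proves the bounds on $x'-x=\alpha x+(v_1,\dots,v_n)$. The last conclusion of Lemma A.1 and Lemma 2.3(c) give $|\delta'-(1+\alpha)\delta|\lesssim\theta^{3/2}$, which proves the bound on $\delta'-\delta$.

(b) Now apply the lemma to $G^\top$. Let $F$ consist of $I$ and the $d_1$ rows in $I^c$ with smallest margins, or of all rows if $|I^c|<d_1$. Obtain $R$ from $J$ by removing its $d_1$ columns with smallest margins. Thus $d_1\le d\le2d_1$, and the margins in $F^c$ and $R$ are again $\gtrsim\theta$. Choose $q$ columns $Q\subset J^c$ with margins $\lesssim\theta$, and use

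$$\psi_j(v)=-\operatorname{sign}(u_j)(G^\top v)_j,\qquad E=\operatorname{span}(s_R,x_R),\qquad a=t/\sqrt k.$$

Write $y'=(1+\alpha)y+v$ with $v\perp y$. By (7), $u'_j=(1+\alpha)u_j-(G^\top v)_j-\gamma x_j$ for some $\gamma$. Therefore

$$(G^\top v)_R=\alpha s_R-\gamma x_R+\sigma,\qquad|\sigma_j|=1-s_ju_j'.$$

From (6) we obtain $\|\sigma\|_1\lesssim k\theta^2$ and $\|v_{F^c}\|_1\lesssim\sqrt k\,\theta^2$. Dual feasibility gives $\psi_j(v)\le\mu_j+|\alpha|$ on $Q$. So $B\lesssim\theta+|\alpha|$.

The last conclusion of Lemma A.1 and Lemma 2.3(c) give $|\alpha|\lesssim\sqrt\theta\,B$. Hence $B\lesssim\theta$ and $|\alpha|\lesssim\theta^{3/2}$. All claims now follow from $y'-y=\alpha y+v$ and Lemma A.1. ∎

### 2.6 The Two-Thirds Law

**Theorem 2.6.** *Let $n\ge2m$, and fix $0<\eta<\delta$ with $\eta\le1/\Lambda$. Put $W=[\delta-\eta,\delta]$ and $k=k(\delta)$. W.o.p., all pieces meeting $W$ have size $\lesssim k+1$. Moreover, if $k\ge\Lambda$, the following hold with $\theta=\eta^{2/3}+1/k$.*

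*(a) Every optimal pair $(x'',y'')$ at a point of $W$ satisfies $\|x''-x\|_2+\|y''-y\|_2\lesssim\theta$.*

*(b) Every index whose status changes somewhere in $W$ has margin $\lesssim\theta$ at $\delta$. The number of indices with such a margin is $\lesssim k\theta$.*

*(c) If $\eta\ge\Lambda k^{-3/2}$, then $\gtrsim k\eta^{2/3}$ indices have different statuses at $\delta$ and $\delta-\eta$.*

*Proof.* Primes refer to $\delta'=\delta-\eta$. Either $k'\lesssim1$, or Lemmas 2.1 and 2.3(c) and convexity give

$$\sqrt k\gtrsim V(\delta)\ge V(\delta')-\eta Y'\gtrsim\sqrt{k'}.$$

Together with Lemma 2.1, this proves the bound on the sizes. If $k\ge\Lambda$, it also shows that $k$ and $k'$ agree up to a power of $L$.

(a) Define $\vartheta$ by $\sqrt k\,\vartheta^3=\eta(Y'-Y)$. Then $\vartheta\lesssim\eta^{1/3}$, which is small enough for Proposition 2.5. By convexity of $V$, the gaps (5) and (6) of any optimal pair in $W$, taken relative to $\delta$, are at most $\sqrt k\,\vartheta^3$. The same bound holds for the gap of $y$ relative to $\delta'$.

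Applying Proposition 2.5(b) at $\delta'$ gives

$$Y'-Y\le t'^\top(y'-y)_{I'}\lesssim\sqrt k\,(\vartheta+1/k)^{3/2}.$$

Thus $\vartheta^3\lesssim\eta(\vartheta+1/k)^{3/2}$, and so $\vartheta\lesssim\theta$. Proposition 2.5 at $\delta$ now proves (a). So far we have used only $m\le2n/3$.

(b) Mark the instance with column $j$ deleted by a superscript $(j)$, and the instance with row $i$ deleted by $(i)$. Extend their solutions by zero. For $\tau\in W$, define

$$h_j(\tau)=-A_j^\top y^{(j)}(\tau),\qquad h_i(\tau)=a_i^\top x^{(i)}(\tau)-b_i.$$

Consider $\tau$ that is not a breakpoint of any of these instances. By the optimality conditions and uniqueness, $x_j(\tau)=0$ if and only if $|h_j(\tau)|\le1$, and in that case $u_j=h_j$. Likewise, $y_i(\tau)=0$ if and only if $|h_i(\tau)|\le\tau$, and in that case $r_i=h_i$. Furthermore, at $\tau$ we have

$$0\le V^{(j)}-V\le x_jh_j-|x_j|,\qquad0\le V-V^{(i)}\le y_ih_i-\tau|y_i|. \tag{8}$$

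The first inequality follows from $V^{(j)}\le-(y^{(j)})^\top Ax\le X-|x_j|+x_jh_j$. The second follows from $V^{(i)}\ge-y^\top Ax^{(i)}\ge V+\tau|y_i|-y_ih_i$. In particular, a nonzero status equals the sign of the corresponding $h$.

Each deleted row or column is independent of the remaining instance. So w.o.p. $|h_j(\delta)|,|h_i(\delta)|\lesssim1$. By (8), the reduced instances have optimal values at least $V-L^C\gtrsim\sqrt k$ at $\delta$. Their sizes are therefore $\gtrsim k$, and (a) applies to them. Their paths have at most $e^L$ pieces by Lemma 2.4. A Gaussian union bound over the vertices of these paths gives, w.o.p. and for all indices,

$$\sup_{\tau\in W}|h(\tau)-h(\delta)|\lesssim\theta. \tag{9}$$

Next we compare $h$ with the margins, which the algorithm can observe. For $j\in J$, (8) gives

$$\Gamma(x^{(j)},\delta)\le|x_j|(|h_j|-1)\lesssim1.$$

Proposition 2.5(a) applies, since $k\ge\Lambda$. Its $\ell_\infty$-bound at coordinate $j$ reads

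$$\mu_j\lesssim\big(\mu_j(|h_j|-1)\big)^{1/2}+1/k.$$

For $i\in I$, use $\Gamma^*(y^{(i)})=V-V^{(i)}$ and Proposition 2.5(b) in the same way. Including the indices outside the basis, we obtain at $\delta$

$$\mu_j\lesssim\big||h_j|-1\big|+1/k,\qquad\nu_i\lesssim\big||h_i|-\delta\big|+1/k. \tag{10}$$

If column $j$ changes status in $W$, then $h_j$ crosses $1$ or $-1$. If row $i$ changes status, then $h_i(\tau)$ crosses $\tau$ or $-\tau$. By (9), (10) and $\eta\le\theta$, the margin is $\lesssim\theta$ in both cases. Lemma 2.3(a) bounds the number of such margins.

(c) We apply Proposition 2.5(a) to $x'=x(\delta')$. It gives $\eta\lesssim(\Gamma(x',\delta')/\sqrt k)^{1/2}+k^{-3/2}$, and hence

$$\Gamma(x',\delta')\gtrsim\sqrt k\,\eta^2.$$

An index contributes to (5) only if its statuses at $\delta$ and $\delta'$ differ. Since (10) holds at $\delta'$ too, such an index has margin $\lesssim\theta$ at both points.

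By (9), $h_j$ cannot pass from one of the values $\pm1$ to the other. So a contributing column lies in $J'\setminus J$ and has $\operatorname{sign}x_j'=\operatorname{sign}u_j$. Its term is $|x_j'|\mu_j\lesssim\theta^2/\sqrt k$.

For a contributing row, $t_ir_i'\ge t_ih_i(\delta')\ge\delta-L^C\theta$. Its term is also $\lesssim\theta^2/\sqrt k$. Thus the number of contributing indices is $\gtrsim k\eta^2/\theta^2\gtrsim k\eta^{2/3}$. ∎

By Lemma 2.4, the size bound and part (b) also hold for $W=(0,\delta]$ with $\eta=\delta$: apply the theorem with lower endpoint $e^{-L}$.

## 3 Recursive Algorithm and Running Time

We count exact arithmetic operations and comparisons, with random access to the data. Fix $\omega\in(2,3]$ such that $q\times q$ matrices can be multiplied, and hence inverted [8], in $O(q^\omega)$ operations.

### 3.1 Restricted Dictionaries

For a set $\mathcal C$ of indices, the *restricted dictionary* is the part of the simplex dictionary that involves only the $2|\mathcal C|$ variables belonging to $\mathcal C$. It includes their reduced costs and their right-hand sides, which are affine in $\delta$. Together with $k$, it determines the margins in $\mathcal C$.

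Suppose $\mathcal C$ contains all indices that change status in some interval. Then the parametric simplex method on the restricted dictionary makes exactly the true pivots on that interval. Indeed, the true leaving variable is the first basic variable to reach zero, and the true entering variable is the unique minimizer in the ratio test. Both belong to $\mathcal C$.

The net effect of these pivots is a single block pivot. Its pivot block is invertible because the result is again a basis. It can be applied to the restricted dictionary in $O(|\mathcal C|^\omega)$ operations.

### 3.2 The Algorithm

Let $\Lambda_1$ be the power of $L$ in the margin bound of Theorem 2.6(b). Let $\Lambda_2$ be a sufficiently large power of $L$, and let $\eta_0$ be the largest power of two below $1/\Lambda_2$. An index is a *candidate for* $(\delta,\eta)$ if its margin at $\delta$ is at most $\Lambda_1(\eta^{2/3}+1/k(\delta))$.

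> **Algorithm 1** (input: $A$, $b$, target $\delta^*$)
>
> Start with the empty basis at the first multiple $\delta$ of $\eta_0$ above $\|b\|_\infty$. While $\delta>\delta^*$:
> 1. If $k(\delta)<\Lambda_2$, traverse $[\delta-\eta_0,\delta]$ by ordinary pivots.
> 2. Otherwise compute $x,y,r,u$, form the dictionary $\mathcal D$ restricted to the candidates for $(\delta,\eta_0)$, and call Trace$(\mathcal D,\delta,\eta_0)$.
> 3. Update the basis and set $\delta\leftarrow\delta-\eta_0$.
>
> Discard the pivots at or below $\delta^*$, and solve (1) at $\delta^*$.
>
> **Trace**$(\mathcal D,\delta,\eta)$
> 1. If $\eta\le k(\delta)^{-3/2}$, traverse $[\delta-\eta,\delta]$ by ordinary pivots in $\mathcal D$ and record them.
> 2. Otherwise, for $\tau=\delta$ and then for $\tau=\delta-\eta/2$:
>    - copy the part $\mathcal D'$ of $\mathcal D$ that belongs to candidates for $(\tau,\eta/2)$;
>    - call Trace$(\mathcal D',\tau,\eta/2)$;
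>    - apply the returned exchange to $\mathcal D$ as a block pivot.
> 3. Return the net exchange of basic and nonbasic variables.

**Theorem 3.1.** *Let $A$ and $b$ have independent standard Gaussian entries, with $n\ge2m$. With probability at least $1-1/\log n$, the following hold simultaneously for all targets $\delta^*\in[0,\|b\|_\infty)$. Here $k=1+|\operatorname{supp}x(\delta^*)|$.*

*(a) The number $N$ of iterations of $\ell_1$-Houdini satisfies $k^{3/2}\lesssim N\lesssim k^{3/2}$.*

*(b) Algorithm 1 returns all breakpoints above $\delta^*$, the change of basis at each of them, and an optimal pair at $\delta^*$. The number of operations is*

$$\lesssim(m+n)k+k^\omega.$$

*(c) With $\lesssim k^{5/2}$ further operations, it also returns all primal and dual iterates. These have $\gtrsim k^{5/2}$ nonzero entries in total.*

*Proof.* Only polynomially many dyadic intervals can occur, so we may assume Lemma 2.1, Lemma 2.3(a) and Theorem 2.6 for all of them and their endpoints. By Lemma 2.4 and Markov's inequality, we may also assume that for every dyadic $K\le2m$ there are $\lesssim K^{3/2}$ pieces of size at most $K$. This last step determines the stated probability.

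The piece directly above $\delta^*$ has size $k$ or $k-1$. By Lemma 2.1 and the size bound in Theorem 2.6, every piece visited by the algorithm has size $\lesssim k$. In particular, there are $\lesssim k^{3/2}$ of them.

(a) The upper bound has just been shown. For the lower bound, we may assume that $k$ exceeds a large power of $L$. Consider the interval of the main loop that contains $\delta^*$, and the preceding interval. Apply the size bound of Theorem 2.6 to both, and then Lemma 2.1. It follows that all pieces in the preceding interval have size $\gtrsim k$.

Divide that interval into dyadic subintervals of length about $L^Ck^{-3/2}$. By Theorem 2.6(c), each contains a breakpoint. This gives $N\gtrsim k^{3/2}$, and also the lower bound in (c).

(b) Trace is first called at size at least $\Lambda_2$. By Lemma 2.1 and the choice of $\Lambda_2$, all later sizes are large enough for Theorem 2.6. By part (b) of that theorem and induction, every dictionary contains all indices that change status in its interval. Section 3.1 now shows that the recorded pivots are correct.

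The main loop has $\lesssim1$ iterations. In its Step 1, all sizes are $\lesssim1$. Hence there are $\lesssim1$ pivots, and each costs $\lesssim m+n$ operations when computed from scratch.

In Step 2, solving (1) and computing $r,u$ costs $\lesssim k^\omega+(m+n)k$. There are $\lesssim k$ candidates. Their dictionary is obtained from $M^{-1}$ by a bounded number of products of matrices with dimensions $\lesssim k$.

A call of Trace on an interval of length $\eta$ has $\eta\gtrsim k^{-3/2}$, so its dictionary has $q\lesssim k\eta^{2/3}$ indices. There are $\lesssim1/\eta$ such calls. The cost of all copying and all block pivots is therefore

$$\lesssim\sum_{\eta\text{ dyadic}}\eta^{-1}(k\eta^{2/3})^\omega=k^\omega\sum_{\eta\text{ dyadic}}\eta^{2\omega/3-1}\lesssim k^\omega.$$

The dictionaries at the leaves have $\lesssim1$ indices. All their pivots together cost $\lesssim k^{3/2}$.

(c) Add to each dictionary *passive* rows for the remaining basic variables $x_j^\pm$, and passive columns for the remaining nonbasic slacks. There are $\lesssim k$ of each. Their right-hand sides and reduced costs supply the missing entries of $x$ and $y$. Coefficients linking a passive row to a passive column are never needed and are not stored.

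A block pivot now costs $\lesssim kq^{\omega-1}$. Summing over $k^{-3/2}\lesssim\eta\le1$ gives

$$\sum_\eta\eta^{-1}k(k\eta^{2/3})^{\omega-1}=k^\omega\sum_\eta\eta^{(2\omega-5)/3}\lesssim k^\omega+k^{5/2}.$$

Each of the $\lesssim k^{3/2}$ individual pivots, including its output, costs $\lesssim k$. ∎

## 4 Extensions and Conclusion

For independent Gaussian data with $n\ge2m$, the breakpoints and supports of the exact path cost no more, up to logarithms, than solving and checking its final linear system. With classical multiplication, the complete path for $m=n/2$ takes $n^3$ operations up to logarithms, compared with $n^{7/2}$ for tableau pivoting. In the sparse range, only $\lesssim(m+n)k$ entries of $A$ are read.

The guarantee is probabilistic over the input, and Algorithm 1 does not certify its intermediate iterates. We have not optimized the logarithmic factors, analyzed rounding errors, or carried out experiments.

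Two extensions would be of particular interest. For a planted signal $b=A\bar x+e$, the density in Lemma 2.2 need no longer be monotone in $X$ and $Y$, so Lemma 2.3(b) requires a different proof. For the Dantzig selector, deleting a predictor removes a row and a column at once, so a single function $h$ no longer determines its status. We leave both cases open.

## Appendix A Gaussian Systems with One-Sided Constraints

**Lemma A.1.** *There are absolute constants $C_0,C_1$ with the following property. Let $G$ be a standard Gaussian matrix with at most $n+1$ rows and columns. Fix*

- *a row set $R$ and a column set $F$ with $K=|F|=|R|+d$ and $L\le d\le K/C_1$;*
- *a subspace $E\subset\mathbb R^R$ of dimension at most two, and a unit vector $a$;*
- *$q=C_0d$ functionals $\psi_l$, which are either $\pm\sqrt K\,v_l$ for distinct $l\in F$, or $\pm(Gv)_l$ for distinct rows $l\notin R$.*

*W.o.p., the following holds for all $v$, $\sigma$ and $e\in E$ with $(Gv)_R=e+\sigma$. Put*

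$$B=\frac1q\sum_l(\psi_l(v))_++\frac{\sqrt K\|v_{F^c}\|_1+\|\sigma\|_1}d.$$

*Then*

$$\|v\|_2\lesssim B,\qquad\|v\|_\infty+|a^\top v|\lesssim\sqrt{d/K}\,B,$$

*and $\|e_{R\setminus T}\|_2\lesssim\sqrt d\,B$ for some $T\subset R$ with $|T|\le d$.*

*Proof.* Let $h=\lceil d/L\rceil$. For $S\subset F^c$ and $T\subset R$ of size at most $h$, and for $E'\in\{\{0\},E\}$, define

$$Z(S,T,E')=\{z\in\mathbb R^{F\cup S}:(Gz)_{R\setminus T}\in E'|_{R\setminus T}\}.$$

This is the kernel of a standard Gaussian matrix. It is thus a uniformly distributed subspace, of dimension between $d$ and $2d$. It is independent of the rows of $G$ outside $R\setminus T$, and of the component of $G^{R\setminus T}$ along $E'|_{R\setminus T}$.

With probability $1-e^{-cd}$, this subspace has the following properties.

1. All its elements satisfy $\sum_l(\psi_l(z))_+\ge cq\|z\|_2$ and $\sum_l|\psi_l(z)|\le Cq\|z\|_2$.
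2. All its elements satisfy $\|z\|_\infty+|a^\top z|\le C\sqrt{d/K}\|z\|_2$.
3. All its elements satisfy $\|(Gz)_{R\setminus T}\|_2\le C\sqrt d\|z\|_2$.
4. The maps $z\mapsto\sqrt K\,z_S$ and $z\mapsto(Gz)_T$ are each onto, with least singular value at least $c\sqrt d$.

To see this, represent the subspace as the range of a standard Gaussian matrix $H$, and write $z=H\xi/\sqrt K$. Then $\|z\|_2$ and $\|\xi\|_2$ are comparable. The scaled coordinates $\sqrt K\,z_l$ are Gaussian functionals of $\xi$. The rows of $G$ that are independent of the subspace act on it as Gaussian functionals too.

Properties 2–4 and the upper bound in 1 are now standard singular value estimates; in 4 we use $h\ll d$. For the lower bound in 1, let $H'$ be a standard Gaussian matrix with $q$ rows and at most $2d$ columns. Symmetrization, contraction and Gaussian concentration give

$$\inf_{\|\xi\|_2=1}\sum_l(H'\xi)_{l,+}\ge q/\sqrt{2\pi}-2\sqrt{2qd}-q/10$$

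with probability $1-e^{-cq}$. This is at least $cq$ if $C_0$ is large.

There are $e^{O(h\log n)}=e^{o(d)}$ choices of $(S,T,E')$. So properties 1–4 hold w.o.p. for all of them.

Now order the entries of $v_{F^c}$ by decreasing modulus and split them into blocks of size $h$. Do the same for $\sigma$. Let $S_0$ and $T_0$ be the first blocks. The Euclidean norms of the remaining blocks sum to at most $\|v_{F^c}\|_1/\sqrt h$ and $\|\sigma\|_1/\sqrt h$, respectively.

By property 4, each remaining block $v_S$ lifts to some $z\in Z(S,\emptyset,\{0\})$ with $z_S=v_S$ and $\|z\|_2\le C\sqrt{K/d}\|v_S\|_2$. Each remaining block $\sigma_T$ lifts to some $z\in Z(\emptyset,T,\{0\})$ with $(Gz)_T=\sigma_T$ and $\|z\|_2\le C\|\sigma_T\|_2/\sqrt d$. Denote all these lifts by $z^1,z^2,\dots$. Then

$$\sum_{i\ge1}\|z^i\|_2\le C\,\frac{\sqrt K\|v_{F^c}\|_1+\|\sigma\|_1}{\sqrt{dh}}\lesssim B.$$

The remainder $z^0=v-\sum_{i\ge1}z^i$ belongs to $Z(S_0,T_0,E)$, and $(Gz^0)_{R\setminus T_0}=e_{R\setminus T_0}$. By property 1,

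$$cq\|z^0\|_2\le\sum_l(\psi_l(v))_++Cq\sum_{i\ge1}\|z^i\|_2\lesssim qB.$$

Hence $\sum_{i\ge0}\|z^i\|_2\lesssim B$. The triangle inequality and property 2 give the bounds on $v$. Property 3, applied to $z^0$, gives the bound on $e$. ∎

## References

1. D. Aldous, A. G. Percus: Scaling and universality in continuous length combinatorial optimization. PNAS 100 (2003).
2. E. Bach, S. Huiberts: Optimal smoothed analysis of the simplex method. arXiv:2504.04197.
3. J.-M. Azaïs, M. Wschebor: *Level Sets and Extrema of Random Processes and Fields*. Wiley (2009).
4. K. H. Borgwardt: *The Simplex Method: A Probabilistic Analysis*. Springer (1987).
5. S. Boucheron, O. Bousquet, G. Lugosi: Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9 (2005).
6. J. van den Brand: Unifying matrix data structures: simplifying and speeding up iterative algorithms. arXiv:2010.13888.
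7. C. Brauer, D. A. Lorenz, A. M. Tillmann: A primal-dual homotopy algorithm for $\ell_1$-minimization with $\ell_\infty$-constraints. arXiv:1610.10022.
8. J. R. Bunch, J. E. Hopcroft: Triangular factorization and inversion by fast matrix multiplication. Math. Comp. 28 (1974).
9. M. C. Campi, S. Garatti: Wait-and-judge scenario optimization. Math. Program. 167 (2018).
10. E. Candès, J. Romberg, T. Tao: Stable signal recovery from incomplete and inaccurate measurements. Comm. Pure Appl. Math. 59 (2006).
11. M. B. Cohen, Y. T. Lee, Z. Song: Solving linear programs in the current matrix multiplication time. J. ACM 68 (2021).
12. B. Efron, T. Hastie, I. Johnstone, R. Tibshirani: Least angle regression. Ann. Statist. 32 (2004).
13. N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu: On robust regression with high-dimensional predictors. PNAS 110 (2013).
14. Y. Li, Y. Singer: The well tempered Lasso. arXiv:1806.03190.
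15. J. Mairal, B. Yu: Complexity analysis of the Lasso regularization path. arXiv:1205.0079.
16. R. Mazumder, S. Wright, A. Zheng: Computing estimators of Dantzig selector type via column and constraint generation. arXiv:1908.06515.
17. H. Pang, R. Vanderbei, H. Liu, T. Zhao: Parametric simplex method for sparse learning. arXiv:1704.01079.
18. S. Portnoy, R. Koenker: The Gaussian hare and the Laplacian tortoise. Statist. Sci. 12 (1997).
19. G. Raskutti, M. J. Wainwright, B. Yu: Restricted eigenvalue properties for correlated Gaussian designs. J. Mach. Learn. Res. 11 (2010).
20. R. Tibshirani et al.: Strong rules for discarding predictors in lasso-type problems. J. R. Stat. Soc. B 74 (2012).
21. *Solving linear programs in truly matrix multiplication time*. arXiv:2612.24403.
22. *Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications*. arXiv:2612.46974.
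23. OpenAI: An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math (2026).
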